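# The Price of Laziness in Conditional Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy conditional gradient methods access the feasible set through a weak separation oracle, which must solve a linear problem to optimality only on a *negative call*. We determine how many gradients are needed when only $r$ negative calls are allowed. For smooth stochastic convex optimization and $\log(1/\epsilon)\lesssim r\lesssim 1/\sqrt\epsilon$, the answer is $\tilde\Theta\big(\frac1{r\epsilon}+\frac{\sigma^2}{r^2\epsilon^3}\big)$. With exact gradients it is $\Theta(\frac1{r\epsilon})$. Two new algorithms give the upper bounds, and the lower bound holds for all randomized algorithms. In particular, the optimal $1/\epsilon^2$ sample complexity requires $\Omega(1/\sqrt\epsilon)$ negative calls, and methods with polylogarithmically many negative calls need $\tilde\Omega(1/\epsilon^3)$ samples.

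## 1. Introduction

Conditional gradient (CG) methods (Frank and Wolfe, 1956) solve the convex program

$$f^*:=\min_{x\in X}f(x)\tag{1.1}$$

without projecting onto $X$. Here $X\subseteq\mathbb R^n$ is convex and compact with diameter at most $D$, and $f$ is convex with an $L$-Lipschitz gradient. At a point $z$, a stochastic first-order (SFO) oracle draws a fresh $\xi$ and returns $F'(z,\xi)$ with

$$\mathbb E\,F'(z,\xi)=f'(z),\qquad \mathbb E\|F'(z,\xi)-f'(z)\|^2\le\sigma^2.\tag{1.2}$$

For a target accuracy $\epsilon$ we write

$$K:=LD^2/\epsilon,\qquad V:=\sigma^2D^2/\epsilon^2.$$

The classical CG method solves $O(K)$ linear optimization (LO) problems over $X$, and this is optimal when $X$ is accessed only through LO (Jaggi, 2013; Lan, 2013). These problems can dominate the running time, so Braun, Pokutta and Zink (2017) replaced them by *weak separation*. We use the oracle in the form of Lan, Pokutta, Zhou and Zink (2017). Given $c\in\mathbb R^n$, $x\in X$, $\Phi>0$ and the accuracy $\alpha\ge1$, the oracle $\mathrm{LOsep}(c,x,\Phi,\alpha)$ returns a vertex $y$ of $X$ and reports one of two cases:

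1) *Positive call:* $\langle c,x-y\rangle>\Phi/\alpha$.

2) *Negative call:* $y$ minimizes $\langle c,\cdot\rangle$ over $X$, and $\langle c,x-y\rangle\le\Phi$.

If several answers are valid, it may give any of them. A positive answer can come from a cache, a heuristic or an interrupted solver, whereas a negative answer needs a proof of optimality. An exact LO call is itself a negative call, obtained by taking $\Phi>\alpha\|c\|D$. The number of negative calls therefore measures how lazy a method is.

Two extremes are known. The lazy conditional gradient (LCG) method of Braun et al. (2017) makes logarithmically many negative calls, but its gradient bound is of order $K$. Lan et al. (2017) combined LCG with conditional gradient sliding (Lan and Zhou, 2016). Their method, CALSGD, makes $O(\sqrt K+V)$ SFO calls, which is optimal even when $X$ is known (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). They point out that sliding relies on the dual certificates that laziness avoids. CALSGD supplies a certificate for every subproblem, and so makes $\tilde O(\sqrt K)$ negative calls. This leaves open whether a method can be as lazy as LCG and use as few gradients as CALSGD, and what is possible in between.

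Recent lower bounds for projection-free methods concern strongly convex sets (Grimmer and Liu, 2026; Pokutta, 2026), online learning (Weibel et al., 2026), and a different relaxed oracle (Garber, 2026). To our knowledge, no lower bound relating gradients to negative calls was known.

**Contributions**

We show that for $\log K\lesssim r\le\sqrt K$, the number of SFO calls that is necessary and sufficient with $r$ negative calls is

$$\tilde\Theta\Big(\frac Kr+\frac{VK}{r^2}\Big).\tag{1.3}$$

With exact gradients it is $\Theta(K/r)$, with no logarithmic factors, for $\log\log K\lesssim r\le\sqrt K$. The table lists the bounds up to constants, for a parameter $1\le R\le\sqrt K$. In the first two rows we suppress the dependence on the initial gap and the confidence level.

| | SFO calls | Negative calls | All LOsep calls |
|---|---|---|---|
| LCG ($\sigma=0$) | $\alpha^2K$ | $\log K$ | $\alpha^2K$ |
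| CALSGD | $\sqrt K+V$ | $\sqrt K\log K$ | $\alpha^2K$ |
| Theorem 4 | $(K/R+VK/R^2)\log^2K$ | $R\log K$ | $\alpha K(1+\frac{\log K}R)$ |
| Theorem 6 ($\sigma=0$) | $K/R$ | $R+\log\log K$ | $\alpha K$ |
| Theorem 7 (lower bound) | $K/R+VK/R^2$ | $R$ | any prescribed number |

Thus full laziness and optimal gradient complexity are incompatible. Every method with $O(\sqrt K+V)$ SFO calls needs $\Omega(\sqrt K)$ negative calls. Every method with polylogarithmically many negative calls needs $\tilde\Omega(\epsilon^{-3})$ samples, the rate of the plain stochastic CG method (Hazan and Luo, 2016).

Between the extremes, the new algorithms gain polynomial factors. For instance, suppose that $\sigma=0$ and a negative call costs as much as $\sqrt K$ gradients. The combined cost of gradients and negative calls then falls from order $K$ to $K^{3/4}$.

We also reduce the dependence on the oracle accuracy from $\alpha^2$ to $\alpha$. Theorem 9 shows that deterministic algorithms can avoid neither this factor nor the $\log\log K$ term. Section 5 gives the corresponding trade-offs for strongly convex and non-smooth problems.

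The lower bounds are worst-case statements in high dimension. As in Lan et al. (2017), the stochastic gradients need only satisfy (1.2), and no smoothness of individual samples is assumed.

### 1.1 Notation and terminology

All norms are Euclidean, and $x^*$ is a minimizer of (1.1). Algorithms are given $L,D,\sigma,\alpha,\epsilon$ and a point $x_0\in X$. We assume $K\ge4$. An *$\epsilon$-solution* is a point $\bar x\in X$ with $f(\bar x)-f^*\le\epsilon$. For a *stochastic $\epsilon$-solution* this inequality holds in expectation. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log K$. With $l_f(z;y):=f(z)+\langle f'(z),y-z\rangle$, we have

$$l_f(z;y)\le f(y)\le l_f(z;y)+\tfrac L2\|y-z\|^2.\tag{1.4}$$

For a prox-center $x$ and a weight $\beta>0$, both clear from the context, define

$$\phi_g(u):=\langle g,u\rangle+\tfrac\beta2\|u-x\|^2,\qquad \operatorname{gap}(g,v):=\phi_g(v)-\min_{u\in X}\phi_g(u).\tag{1.5}$$

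## 2. Stochastic optimization with few negative calls

### 2.1 The algorithm

For use in Section 5.2, we allow a small bias throughout this section. We replace the first condition in (1.2) by

$$\|\mathbb E\,F'(z,\xi)-f'(z)\|\le\epsilon/(500D).\tag{2.1}$$

Let $D_0\le D$ satisfy $\mathbb E\|x_0-x^*\|^2\le D_0^2$. The choice $D_0=D$ is always valid. For an integer $R\ge1$, put $\bar\epsilon=\epsilon/20$ and

$$\gamma_k=\frac2{k+1},\qquad \beta_k=\frac{R^2\bar\epsilon}{kD_0^2},\qquad \eta_k=\frac{R\bar\epsilon}k,\qquad B=1+\Big\lfloor\frac{600\sigma^2D_0^2}{R\bar\epsilon^2}\Big\rfloor.\tag{2.2}$$

A *batch mean* is an average of $B$ fresh SFO answers at one point. For $k\le R$, its error $\delta$ satisfies

$$\mathbb E\|\delta\|^2\le\frac{\sigma^2}B+\frac{\bar\epsilon^2}{625D^2}\le\frac{R\bar\epsilon^2}{288D_0^2}\le\frac{\beta_k\eta_k}{288}.\tag{2.3}$$

The procedures LEVEL and LPROX used below are defined in Section 2.2.

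---
**Algorithm 1** Lazy accelerated proximal method

Set $y_0=x_0$. For $k=1,\dots,R$, use the center $x_{k-1}$ and the weight $\beta_k$ in (1.5), and do the following.

1. Define $f_k(v)=\gamma_k^{-1}f((1-\gamma_k)y_{k-1}+\gamma_kv)$. Set
$$v_k=\mathrm{LPROX}(f_k,x_{k-1},\beta_k,\eta_k),\qquad y_k=(1-\gamma_k)y_{k-1}+\gamma_kv_k.$$
2. Let $g_k$ be a fresh batch mean at $y_k$.
3. Starting from $u=v_k$, repeat $u\leftarrow\mathrm{LEVEL}(\phi_{g_k},u,\phi_{g_k}(u)-\eta_k,\eta_k)$ until it reports failure. Set $x_k=u$.

**Output:** $y_R$.

---

The outer loop is an inexact accelerated proximal scheme in the style of Monteiro and Svaiter (2013) and Doikov and Nesterov (2020). Each subproblem of CALSGD involves one gradient estimate. Here a subproblem involves $f$ itself, so LPROX can take many gradient steps between two negative calls. The time at which LPROX stops depends on the noise, which is why Step 2 draws a fresh sample.

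### 2.2 The lazy procedures

The first procedure either reaches a prescribed level using only positive calls, or stops at its first negative call. It chains several oracle calls with the same objective, much as Braun et al. (2017) chain augmentation steps.

---
**Procedure 1** $\mathrm{LEVEL}(\phi,u,\tau,\Phi)$

**Input:** a quadratic $\phi$ with Hessian $\beta I$, a level $\tau$, a tolerance $\Phi>0$, and $u\in X$ with $\phi(u)-\tau\le C:=\beta D^2+\Phi$.

While $\phi(u)>\tau$:

1. Set $\theta=\phi(u)-\tau+\Phi$, $c=\phi'(u)$ and $w=u$.
2. While $\langle c,u-w\rangle<\theta/2$, call $\mathrm{LOsep}(c,w,\theta/2,\alpha)$. If the call is negative, return $u$ and report *failure*. Otherwise replace $w$ by the answer.
3. Set $u\leftarrow u+\frac\theta{2C}(w-u)$.

Return $u$ and report *success*.

---

**Lemma 1** *Procedure 1 never increases $\phi$ and makes at most $\lceil\alpha\rceil(8\beta D^2/\Phi+9)$ oracle calls. On success it makes no negative call, and $\phi(u)\le\tau$. On failure it makes exactly one, and*

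$$\phi(y)\ge\tau-\Phi+\tfrac\beta2\|y-u\|^2\qquad\forall y\in X.\tag{2.4}$$

**Proof** Each positive call increases $\langle c,u-w\rangle$ by more than $\theta/(2\alpha)$, so Step 2 makes at most $\lceil\alpha\rceil$ calls. A negative call gives $\langle c,u-y\rangle\le\theta$ for all $y\in X$. Substituting this into $\phi(y)=\phi(u)+\langle c,y-u\rangle+\frac\beta2\|y-u\|^2$ proves (2.4).

Initially $\theta\le2C$, so Step 3 is feasible. It decreases both $\phi$ and $\theta$ by at least

$$\frac{\theta^2}{4C}-\frac{\beta D^2\theta^2}{8C^2}\ge\frac{\theta^2}{8C}.$$

Hence $\theta\le 2C$ persists, and $1/\theta$ grows by at least $1/(8C)$ between consecutive rounds. A round is executed only if $\theta>\Phi$, so there are at most $8C/\Phi+1$ rounds. ∎

**Lemma 2** *For all $g,g'$ and all $v\in X$,*
$$\operatorname{gap}(g',v)\le2\operatorname{gap}(g,v)+\|g-g'\|^2/\beta.$$

**Proof** Let $w\in X$. Evaluating $\phi_g$ at $(v+w)/2$ gives
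$$\phi_g(v)-\phi_g(w)\le2\operatorname{gap}(g,v)-\tfrac\beta4\|v-w\|^2.$$
Add $\langle g'-g,v-w\rangle\le\|g-g'\|^2/\beta+\frac\beta4\|v-w\|^2$ and maximize over $w$. ∎

The second procedure is a lazy version of the CG method with a strongly convex regularizer (see Ghadimi, 2019). One outlying gradient could cause a premature negative call, so we use the median construction of Nemirovski and Yudin (1983). Draw $J$ batch means, and around each take the smallest ball containing more than half of them. A *robust estimate* is the center of the smallest of these balls.

---
**Procedure 2** $\mathrm{LPROX}(\tilde f,x,\beta,\eta)$

**Input:** a convex $\tilde f$ with $\ell$-Lipschitz gradient, a center $x\in X$, a weight $\beta$, and a tolerance $\eta$.

Let $\lambda=\frac\beta{2(\ell+\beta)}$, let $S\ge1$ be the least integer with $2^{S-1}\eta\ge(\ell+\beta)D^2$, and let $J=\lceil\log_2(40S/\lambda)\rceil$.

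1. Draw a robust estimate $g$ of $\tilde f'(x)$. With one negative call, find $v\in\operatorname{argmin}_X\langle g,\cdot\rangle$.
2. For $\Phi=2^{S-1}\eta,\dots,2\eta,\eta$, run a *stage*, which repeats the following steps until LEVEL fails:
   - draw a robust estimate $g$ of $\tilde f'(v)$;
   - compute $u=\mathrm{LEVEL}(\phi_g,v,\phi_g(v)-\Phi,\Phi)$;
   - on success, set $v\leftarrow v+\lambda(u-v)$.

**Output:** $v$.

---

In Algorithm 1 we have $f_k'(v)=f'((1-\gamma_k)y_{k-1}+\gamma_kv)$. Thus $\ell=L\gamma_k$, and the SFO oracle for $f$ provides the batch means.

**Theorem 3** *Suppose that every batch mean has mean squared error at most $\beta\eta/288$. Then Procedure 2 makes $S+1$ negative calls, and its output satisfies*

$$\mathbb E\operatorname{gap}(\tilde f'(v),v)\le5\eta.$$

*In expectation it draws at most $20S/\lambda$ robust estimates and makes $O\big(\frac\alpha\lambda(\frac{\beta D^2}\eta+S)\big)$ oracle calls.*

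**Proof** Let $\delta_i$ be the error of the $i$-th robust estimate, and put $\chi_i=(\|\delta_i\|^2/\beta-\eta/2)_+$. If more than half of the batch means have error at most $s$, then $\|\delta_i\|\le3s$. For $t\ge1$ and $s^2=t\beta\eta/18$, a batch mean has error above $s$ with probability at most $1/(16t)$. Conditionally on the past, therefore,

$$\Pr\{\|\delta_i\|^2>t\beta\eta/2\}\le2^J(16t)^{-J/2}=2^{-J}t^{-J/2}.$$

Since $J\ge4$, integration over $t\ge1$ gives

$$\mathbb E[\chi_i\mid\text{past}]\le2^{-J}\eta/2\le\lambda\eta/(80S).\tag{2.5}$$

Let $h(v)=\tilde f(v)+\frac\beta2\|v-x\|^2$ and $h^*=\min_Xh$. By convexity, $h(v)-h^*\le\operatorname{gap}(\tilde f'(v),v)$. For a successful step from $v$ to $v^+$, smoothness and the choice of $\lambda$ give

$$\begin{aligned}h(v^+)-h(v)&\le\lambda\big[\phi_g(u)-\phi_g(v)-\langle\delta_i,u-v\rangle-\tfrac\beta4\|u-v\|^2\big]\\&\le\lambda\big[-\Phi+\|\delta_i\|^2/\beta\big]\le-\lambda(\Phi/2-\chi_i).\end{aligned}\tag{2.6}$$

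At a failure, (2.4) gives $\operatorname{gap}(g,v)\le2\Phi$. By Lemma 2,

$$\operatorname{gap}(\tilde f'(v),v)\le4\Phi+\eta/2+\chi_i.\tag{2.7}$$

Also, after Step 1,

$$h(v)-h^*\le\|\delta_1\|D+\tfrac12(\ell+\beta)D^2\le(\ell+\beta)D^2+\eta/2+\chi_1.$$

Hence a stage with threshold $\Phi$ starts with $h(v)-h^*\le9\Phi+\chi_j$, where $j$ indexes the estimate just before that stage. By (2.6), the number of successes in the stage, or in any initial part of it, is at most

$$\frac{18}\lambda+\frac2{\lambda\eta}\Big(\chi_j+\sum_{i\text{ among these successes}}\chi_i\Big).\tag{2.8}$$

Let $\nu$ be the total number of estimates and $\nu_m=\min\{\nu,m\}$. Each $\chi_i$ occurs in (2.8) for at most one stage, and $1+S\le S/\lambda$. It follows that

$$\nu_m\le\frac{19S}\lambda+\frac2{\lambda\eta}\sum_{i\le\nu_m}\chi_i.$$

Whether estimate $i$ is drawn depends only on the past. So (2.5) gives $\mathbb E\nu_m\le19S/\lambda+\mathbb E\nu_m/40$. Letting $m\to\infty$ yields $\mathbb E\nu\le20S/\lambda$, and then $\mathbb E\sum_{i\le\nu}\chi_i\le\eta/4$.

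The gap bound now follows from (2.7) with $\Phi=\eta$. By (2.8), each stage calls LEVEL at most $19/\lambda$ times in expectation. Summing the bound of Lemma 1 over the stages completes the proof. ∎

### 2.3 The convergence properties of Algorithm 1

**Theorem 4** *Let $K_0=LD_0^2/\epsilon$ and $1\le R\le\sqrt{K_0}$. Algorithm 1 returns a stochastic $\epsilon$-solution with $O(R\log K)$ negative calls. The expected numbers of SFO calls and of LOsep calls are, respectively,*

$$O\Big(\Big(\frac{K_0}R+\frac{K_0}{R^2}\cdot\frac{\sigma^2D_0^2}{\epsilon^2}\Big)\log^2K\Big)\qquad\text{and}\qquad O\Big(\alpha K+\frac{\alpha K_0\log K}R\Big).$$

**Proof** Fix $k$. Write $\phi=\phi_{f'(y_k)}$, let $p$ minimize $\phi$ over $X$, and put $\delta=g_k-f'(y_k)$. The point $p$ is determined before $g_k$ is drawn. Strong convexity gives

$$\phi(v_k)\le\operatorname{gap}(f'(y_k),v_k)+\phi(x_k)-\tfrac{\beta_k}2\|x_k-p\|^2.$$

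Lemma 1, applied to the last call in Step 3, gives

$$\phi(x_k)\le\phi(x^*)+\langle\delta,x^*-x_k\rangle+2\eta_k-\tfrac{\beta_k}2\|x_k-x^*\|^2.$$

Add these inequalities and use $\langle\delta,p-x_k\rangle-\frac{\beta_k}2\|x_k-p\|^2\le\|\delta\|^2/(2\beta_k)$. We obtain

$$\begin{aligned}\langle f'(y_k),v_k-x^*\rangle\le{}&\operatorname{gap}(f'(y_k),v_k)+2\eta_k+\frac{\|\delta\|^2}{2\beta_k}+\langle\delta,x^*-p\rangle\\&+\tfrac{\beta_k}2\big(\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2\big).\end{aligned}$$

By Theorem 3, (2.1) and (2.3), the first four terms on the right have total expectation at most $8\eta_k$. Convexity gives

$$f(y_k)-f^*\le(1-\gamma_k)(f(y_{k-1})-f^*)+\gamma_k\langle f'(y_k),v_k-x^*\rangle.$$

Multiply by $k(k+1)/2$, take expectations, and sum over $k$. Both $k\beta_k$ and $k\eta_k$ are constant, so

$$\tfrac{R(R+1)}2\,\mathbb E[f(y_R)-f^*]\le8R^2\bar\epsilon+\tfrac12R^2\bar\epsilon.$$

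Thus $\mathbb E[f(y_R)-f^*]\le17\bar\epsilon\le\epsilon$.

It remains to count calls. By (2.2), every call of Procedure 2 has

$$1/\lambda=O(K_0/R^2),\qquad \beta_kD^2/\eta_k=RD^2/D_0^2,\qquad S,J=O(\log K).$$

Step 3 makes one negative call and at most $1+\operatorname{gap}(g_k,v_k)/\eta_k$ calls of LEVEL. By Lemma 2 and Theorem 3, the latter number has expectation at most $12$.

An outer iteration therefore makes $S+2$ negative calls. In expectation it makes $O(SJB/\lambda)$ SFO calls and $O(\frac\alpha\lambda(RD^2/D_0^2+S))$ LOsep calls. Multiplying by $R$ proves the theorem. ∎

Taking $D_0=D$ and $R$ of order $r/\log K$ gives the upper bound in (1.3).

## 3. Deterministic optimization with few negative calls

With exact gradients, a simpler method removes the logarithmic factors. An accelerated method normally moves both its solution $y$ and its prox-center $x$ in every iteration. Ours moves exactly one of them. The level test that decides which is in the spirit of accelerated level methods (Lan, 2015).

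---
**Procedure 3** $\mathrm{PHASE}(y,\Phi,m)$

**Input:** $y\in X$, $\Phi>0$, and an integer $1\le m\le\sqrt{LD^2/\Phi}$.

Set $x=y$, $\beta=m\Phi/D^2$ and $\gamma=\beta/L$. Repeat until $m$ failures have occurred:

1. Set $z=y+\gamma(x-y)$ and $\psi(u)=\langle f'(z),u-y\rangle+\frac\beta2\|u-x\|^2$.
2. Compute $u=\mathrm{LEVEL}(\psi,y,-\Phi,\Phi)$.
3. On success, set $y\leftarrow y+\gamma(u-y)$. On failure, set $x\leftarrow u$.

**Output:** $y$.

---

Here $\gamma\le1/m$, so all iterates are feasible. Also $\psi(y)\le\beta D^2/2$, so the input of LEVEL is admissible.

**Lemma 5** *Suppose that the input of Procedure 3 satisfies $f(y)-f^*\le\Delta$. Then its output satisfies $f(y)-f^*\le3\Phi$. It makes $m$ negative calls and at most $m+\Delta LD^2/(m\Phi^2)$ iterations. Each iteration uses one gradient and at most $17m\lceil\alpha\rceil$ LOsep calls.*

**Proof** On success, the new point $y^+$ satisfies $y^+-z=\gamma(u-x)$. By (1.4),

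$$f(y^+)\le l_f(z;y^+)+\tfrac{L\gamma^2}2\|u-x\|^2=l_f(z;y)+\gamma\psi(u)\le f(y)-\gamma\Phi.$$

So $f(y)$ never increases, and there are at most $\Delta/(\gamma\Phi)$ successes. Together with Lemma 1, this gives the counts.

On failure, (2.4) gives $\psi(x^*)\ge-2\Phi+\frac\beta2\|u-x^*\|^2$. Since $L\gamma^2D^2=\gamma m\Phi\le\Phi$, (1.4) also gives

$$\langle f'(z),x^*-y\rangle=l_f(z;x^*)-l_f(z;y)\le f^*-f(y)+\Phi/2.$$

Combining the two inequalities,

$$f(y)-f^*\le\tfrac52\Phi+\tfrac\beta2\big(\|x-x^*\|^2-\|u-x^*\|^2\big).$$

The center moves only at failures, so the last term telescopes over the $m$ failures. By monotonicity, the output has error at most $\frac52\Phi+\beta D^2/(2m)=3\Phi$. ∎

We lower $\Phi$ along a doubly exponential schedule. Similar schedules are used in search problems where one of the two possible answers is expensive (Kleinberg and Leighton, 2003).

---
**Algorithm 2** Lazy accelerated level method

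Let $q_j=2^{(5/4)^j}$ and $\Phi_j=q_j\epsilon/6$. Let $j^*$ be the largest $j\ge0$ with $\Phi_j\le LD^2$.

1. With one negative call, find $y\in\operatorname{argmin}_X\langle f'(x_0),\cdot\rangle$.
2. For $j=j^*,\dots,0$, set $y\leftarrow\mathrm{PHASE}(y,\Phi_j,m_j)$, where $m_j=\max\{1,\lfloor R/\sqrt{q_j}\rfloor\}$.

**Output:** $y$.

---

**Theorem 6** *For $1\le R\le\sqrt K$, Algorithm 2 returns an $\epsilon$-solution using $O(K/R)$ gradients and $O(\alpha K)$ LOsep calls, of which $O(R+\log\log K)$ are negative.*

**Proof** Let $K_j=LD^2/\Phi_j=6K/q_j\ge1$. Then $R/(2\sqrt{q_j})\le m_j\le\sqrt{K_j}$. After Step 1, (1.4) gives $f(y)-f^*\le LD^2/2$. By Lemma 5, phase $j$ starts with error at most $3\Phi_{j+1}=3q_j^{1/4}\Phi_j$, and the final error is at most $3\Phi_0=\epsilon$.

Phase $j$ thus has at most $4q_j^{1/4}K_j/m_j$ iterations. It uses $O(q_j^{-1/4}K/R)$ gradients, $O(\alpha Kq_j^{-3/4})$ LOsep calls, and at most $1+Rq_j^{-1/2}$ negative calls. The claim follows because $\sum_jq_j^{-1/4}<\infty$ and $j^*=O(\log\log K)$. ∎

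## 4. Lower complexity bounds

### 4.1 Gradients versus negative calls

We consider arbitrary randomized algorithms that learn about $f$ and $X$ through the two oracles. They may call the SFO oracle at any point within distance $\Lambda D$ of $x_0$, feasible or not, where $\Lambda\ge1$ is arbitrary. They may be told $f^*$. When $\sigma=0$, the oracle may also return function values.

**Theorem 7** *There is an absolute constant $c_0>0$ with the following property. Let $r$ be an integer with $1\le r\le\sqrt K/200$, and let $n$ exceed a fixed polynomial in $K$, $\Lambda$ and $\log(N+T+1)$. Suppose that on every instance in $\mathbb R^n$ an algorithm has probability at least $1/3$ of returning an $\epsilon$-solution after at most $N$ SFO calls, at most $T$ LOsep calls, and fewer than $r$ negative calls. Then*

$$N\ge c_0\Big(\frac Kr+\frac{VK}{r^2}\Big).$$

*This holds for every $\alpha\ge1$, even if $X$ is a polytope and $\|f'(x)\|^2\le5L\epsilon$ for all $x$.*

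By Markov's inequality, the theorem also applies, with other constants, when the error and the budgets are bounded in expectation. For $\sqrt K/200<r\le\sqrt K$, the classical bound $\Omega(\sqrt K+V)$ has the same order. This gives the lower bound in (1.3).

In the hard instance the vertices form a sequence of groups, and an accurate solution must use the last group. A hidden coin decides whether the next group lies in a known direction or in one that only a gradient reveals. To advance, the algorithm must pay for that gradient or risk a negative call. Hiding random directions behind flat regions follows Woodworth and Srebro (2016), and the random masking of a gradient term follows Arjevani et al. (2023).

**The instance.** By scaling, assume $L=D=1$, so that $K=1/\epsilon$. Set

$$M=\Big\lfloor\frac K{2500r}\Big\rfloor,\qquad p=\frac{16r}M,\qquad \rho=\frac1{10\sqrt r},\qquad \zeta=\frac\rho{2M},\qquad q=\frac1{1+\sigma^2/\zeta^2}.$$

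Then $M\ge\max\{16r,K/(5000r)\}$. Put $A=n^{1/10}$ and $b_t=(M+2-t)A^2$. Below, "for large $A$" means that $A$ exceeds a suitable fixed polynomial in $K$, $\Lambda$ and $\log(N+T+1)$.

For $t=1,\dots,M+1$, independently draw

- vectors $e_t,d_t\sim\mathcal N(0,I/n)$,
- a set $Z_t$ of $\lceil \exp(b_t^2/2)\rceil$ further independent $\mathcal N(0,I/n)$ vectors,
- a coin $\omega_t\in\{0,1\}$ with $\Pr\{\omega_t=1\}=p$.

Define

$$v_t=\rho\Big(e_t+\sum_{s<t}\omega_s(e_s-d_s)\Big),\qquad U_t=v_t+A^{-1}Z_t,\qquad X=\operatorname{conv}\bigcup_{t=1}^{M+1}U_t.$$

The starting point $x_0$ is the first point of $U_1$. Let $a_t=e_t+d_t$, and let $H$ satisfy $H(0)=0$ and $H'(s)=\frac13\min\{s_+,\zeta\}$. The objective is

$$f(x)=\sum_{t=1}^MH(\langle a_t,x\rangle-\zeta/2).$$

Write $h_t(x)=H'(\langle a_t,x\rangle-\zeta/2)\,a_t$ for the gradient of the $t$-th term, and $h_0=0$. Let $\pi(x)$ be the largest $t\le M$ with $\langle e_t,x\rangle>\zeta/4$, or $0$ if there is none. The SFO oracle draws $\xi\in\{0,1\}$ with $\Pr\{\xi=1\}=q$ and returns

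$$F'(x,\xi)=\sum_{t=1}^Mh_t(x)+(\xi/q-1)\,h_{\pi(x)}(x).\tag{4.1}$$

On input $(c,x,\Phi,\alpha)$, the LOsep oracle calls $U_t$ *improving* if it contains a point $u$ with $\langle c,x-u\rangle>\Phi$. It returns the best point of the first improving group. If no group is improving, the call is negative and the best point overall is returned. Ties are broken in a fixed order.

**Lemma 8** *For large $A$, the following statements hold simultaneously with probability at least $7/8$.*

*a) Every point of every $U_t$ is a vertex of $X$, $\operatorname{diam}X\le1$, and $\|x_0\|\le1$.*

*b) The function $f$ is convex with a $1$-Lipschitz gradient, $\|f'\|^2\le5\epsilon$, and (4.1) satisfies (1.2).*

*c) $f^*=0$, and $f(x)>\epsilon$ for every $x\in X$ with $\langle a_{M+1},x\rangle\le\zeta/2$.*

*d) For every $t$ and every unit vector $w$, $\max_{z\in Z_t}\sqrt n\langle w,z\rangle\ge b_t-2$.*

**Proof** We have drawn $\exp(O(M^2A^4))$ Gaussian vectors. A given entry of their Gram matrix differs from that of the identity by more than $A^{-2}$ with probability $\exp(-\Omega(nA^{-4}))=\exp(-\Omega(A^6))$. For large $A$, no entry does so, except with probability $1/32$. By Chebyshev's inequality, $\sum_{t\le M}\omega_t\le32r$ except with probability $1/16$. Assume both events.

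a) Let $z\in Z_t$. The functional $\langle z,\cdot\rangle$ equals $A^{-1}+O(MA^{-2})$ at $v_t+z/A$, and it is $O(MA^{-2})$ at every other listed point. So $v_t+z/A$ is a vertex. Each difference $v_t-v_s$ is $\rho$ times a signed sum of at most $2+64r$ distinct Gaussian vectors. Hence $\|v_t-v_s\|^2\le0.66+O(M^2A^{-2})$. Since $U_t$ lies within $2/A$ of $v_t$, a) follows for large $A$.

b) For large $A$, the Gram matrix of the $a_t$ has norm at most $3$. The function $H$ is convex, and $H'$ is $\frac13$-Lipschitz with values in $[0,\zeta/3]$. This gives convexity and smoothness, and also

$$\|f'\|^2\le\frac{M\zeta^2}3=\frac1{1200rM}\le5\epsilon.$$

The estimator (4.1) is unbiased, with variance at most $(1/q-1)\zeta^2/3\le\sigma^2$.

c) For large $A$, all $s,t$ and all $u\in U_s$ satisfy $|\langle a_t,u\rangle-\rho\mathbf 1_{s=t}|\le\zeta/16$. Thus $f$ vanishes on $U_{M+1}$, and $f^*=0$. Moreover, every $x\in X$ has $\sum_{t\le M+1}\langle a_t,x\rangle\ge15\rho/16$. If $\langle a_{M+1},x\rangle\le\zeta/2$, then $\sum_{t\le M}\langle a_t,x\rangle\ge3\rho/4=3M\zeta/2$. Jensen's inequality now gives

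$$f(x)\ge MH(\zeta)=\frac1{2400rM}>\epsilon.$$

d) Integrating the normal density over $[b_t-1,b_t-\frac12]$ shows that a standard normal variable exceeds $b_t-1$ with probability at least $\frac16\exp(-b_t^2/2+b_t/2)$. For a fixed $w$, the maximum in d) is therefore below $b_t-1$ with probability at most $\exp(-\frac16\exp(b_t/2))$. Since $b_t\ge n^{1/5}$, a union bound over $t$ and a $1/n$-net of the sphere of size $(3n)^n$ costs at most $1/32$ for large $A$. As $\|z\|\le2$, passing from the net to all $w$ loses at most $1$. ∎

**Proof of Theorem 7** Suppose that $qN\le M/16$. We show that the algorithm has success probability below $1/3$ on some instance. This suffices, because

$$\frac M{16q}=\frac M{16}+25rM^3\sigma^2=\Omega\Big(\frac Kr+\frac{VK}{r^2}\Big).$$

*Step 1: a simulator.* We run the algorithm against a simulator that keeps a level $t$, initially $1$. At level $t$ it has read $e_s,Z_s$ for $s\le t$ and $d_s,\omega_s$ for $s<t$. All other variables are *hidden*. To *advance* is to increase $t$ by one and read the corresponding variables. The simulator answers a query made at level $t\le M$ as follows.

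- At an SFO query it draws $\xi$ and computes $\pi$ from $e_1,\dots,e_t$ alone. If $\xi=0$, it returns $\sum_{s<t,\,s\ne\pi}h_s(x)$. If $\xi=1$, it advances and returns (4.1) with the sum restricted to $s\le t$. When $\sigma=0$ we always have $\xi=1$, and function values are truncated in the same way.
- At an LOsep query for which one of $U_1,\dots,U_t$ is improving, it answers as the true oracle does. Otherwise we call the query a *bet*. The simulator then advances and answers as if only $U_1,\dots,U_{t+1}$ existed. The bet is *lost* if $\omega_t=1$.

The simulation stops when the algorithm halts, when it is about to exceed the budget $N$ or $T$, when $r$ bets have been lost, or when level $M+1$ is reached.

Conditionally on the history of the simulation, the hidden variables have their original distribution. Each bet is therefore lost with conditional probability $p$, and the expected number of bets is at most $r/p=M/16$. The expected number of SFO queries with $\xi=1$ is at most $qN\le M/16$. Reaching level $M+1$ takes $M$ advances, so by Markov's inequality it has probability at most $1/8$.

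*Step 2: queries are nearly orthogonal to hidden vectors.* Associate a unit vector $w$ with each query and with the output, by normalizing the SFO query point, the vector $-c$, or the output point. Zero vectors can be ignored. Call $w$ *good* if, at the level $t$ where it is chosen,

$$\sqrt n\,|\langle w,u\rangle|\le\sqrt A\quad\text{for all hidden }u\in\{e_s,d_s\}_s,\qquad \max_{z\in Z_s}\sqrt n\langle w,z\rangle\le b_s+1\quad\text{for all }s>t.\tag{4.2}$$

By conditional independence and the Gaussian tail bound, a given $w$ fails to be good with probability at most $6(M+1)\exp(-A/2)$. There are at most $N+T+1$ such vectors. For large $A$, all of them are good except with probability $1/8$.

*Step 3: the simulator is faithful, and lost bets are negative calls.* Assume the conclusions of Lemma 8, and that every $w$ is good. We argue by induction over the queries.

An SFO query $x$ at level $t$ has $\|x\|\le\Lambda+1$. For large $A$, its inner products with the hidden $e_s,d_s$ are at most $\zeta/4$ in absolute value. Hence $\pi(x)\le t$, and the terms of $f$ with $s>t$ vanish together with their gradients. If $\pi(x)<t$, then $h_t(x)=0$ as well. If $\pi(x)=t$ and $\xi=0$, then $h_t(x)$ cancels in (4.1). In every case the simulator gives the true answer.

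For a bet at level $t$, let $m_s=\max_{u\in U_s}\langle w,u\rangle$. Suppose that $i<s$, that $s>t$, and that $v_s-v_i$ involves only hidden vectors. By (4.2) and Lemma 8 d), for large $A$,

$$\sqrt n\,(m_s-m_i)\le\rho(2M+2)\sqrt A+\frac{b_s-b_i+3}A\le(M+1)\sqrt A-A+\frac3A<0.\tag{4.3}$$

This applies to $i=t+1$ and every $s>t+1$. The later groups are thus worse than $U_{t+1}$, and the simulator again gives the true answer.

If $\omega_t=1$, then $v_{t+1}-v_t=\rho(e_{t+1}-d_t)$, so (4.3) also applies to $i=t$ and $s=t+1$. Since $U_t$ is not improving, no later group is. A lost bet is therefore a negative call.

*Step 4: conclusion.* Assume in addition that level $M+1$ is not reached. Then the true run exceeds the budget $N$ or $T$, or makes $r$ negative calls, or halts while $e_{M+1}$ and $d_{M+1}$ are hidden. In the last case, a feasible output $\bar x$ has $\langle a_{M+1},\bar x\rangle\le\zeta/2$ by (4.2). By Lemma 8 c), it is not an $\epsilon$-solution.

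So the probability that the conclusions of Lemma 8 hold and the algorithm succeeds is at most $1/8+1/8$. Conditionally on those conclusions, the success probability is at most $2/7<1/3$. The same bound then holds for some fixed valid instance. ∎

### 4.2 The total number of oracle calls

**Theorem 9** *Suppose that a deterministic algorithm finds an $\epsilon$-solution of every instance, in every dimension, with at most $T$ LOsep calls, of which at most $r$ are negative. The following hold even if $f$ is known.*

*a) $1+r+T/\alpha\ge K/8$.*

*b) If $T\le K(\log K)^{O(1)}$, then $r\ge(1-o(1))\log_2\log_2K$ as $K\to\infty$.*

**Proof** By scaling, take $L=1$, $D=2$ and $\epsilon=4/K$. Let $f(x)=\frac12\|x\|^2$. An adversary creates linearly independent vertices in the unit ball, and $P$ denotes their current convex hull. A *fresh* vector is a unit vector orthogonal to all vertices and all objectives $c$ so far. The answers will always be consistent with $X=P$. The query points $x$ and the output must therefore lie in $P$.

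a) Start from a unit vector $x_0$. At a query $(c,x,\Phi,\alpha)$, let $v$ be the best existing vertex and let $\mu=\min\{\langle c,v\rangle,0\}$. Declare the call negative exactly when $\langle c,x\rangle-\mu\le\Phi$. If $\langle c,v\rangle\le0$, return $v$. Otherwise take a fresh $e$. Return $e$ on a negative call, and on a positive call return

$$(1-1/\alpha)\,v+\sqrt{1-(1-1/\alpha)^2}\;e.$$

This point improves on $x$ by at least $\langle c,x\rangle/\alpha>\Phi/\alpha$. By induction, all later vertices $u$ satisfy $\langle c,u\rangle\ge\mu$. All answers are thus valid both for the final $P$ and for the simplex $X=\operatorname{conv}(P\cup\{0\})$.

Choose $w$ with $\langle w,u\rangle=1$ for every created vertex $u$, fixing one fresh coordinate at a time. The starting point and each negative call contribute at most $1$ to $\|w\|^2$. Each positive call contributes at most $1/(2\alpha-1)\le1/\alpha$. The output therefore has error at least $1/(2\|w\|^2)\ge1/(2(1+r+T/\alpha))$, which proves a).

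b) We may assume $r\le\log_2T$, and then $T=\Omega(K)$ by a). Put $\rho^2=1/(r+3)$ and $m=\lceil\log_2(2T)\rceil$. The adversary works in at most $r+1$ stages, each ended by a negative call or by termination. A stage starts with compact convex sets $P\subseteq G$ and the gap $\Delta=\min_Pf-\min_Gf$. Initially $\|x_0\|=\rho$, $P=\{x_0\}$ and $G=[0,x_0]$.

Suppose that $\Delta\ge4m/T$. Let $G_\theta=(1-\theta)P+\theta G$ and $\varphi(\theta)=\min_{G_\theta}f$. The function $\varphi$ is convex, nonincreasing and $2$-Lipschitz, so it drops by at least $\Delta/2$ on $[2^{-m},1]$. On some dyadic interval $[\vartheta,2\vartheta]$ it drops by at least $\Delta/(2m)$. Its slope on $[0,\vartheta]$ is then at most $-\Delta/(2m\vartheta)$.

At the $t$-th call of the stage, set $\theta_t=\vartheta(T+t)/(2T)$. Create the vertex $g_t+\rho e_t$, where $e_t$ is fresh and $g_t$ minimizes $\langle c,\cdot\rangle$ over $G_{\theta_t}$. Return the best existing vertex, and declare the call negative if it improves on $x$ by at most $\Phi$. If the stage ends after $t$ calls, let $P'$ be the hull of all vertices and $G'=\operatorname{conv}(P'\cup G_{\theta_t})$.

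Every later vertex is a point of $G'$ plus a combination of later fresh vectors, so negative answers remain valid. Squared norms grow by at most $\rho^2$ per stage and stay below $1$.

Put $a=\Delta/(4mT)$. Consider a point of $P'$ with weight $\lambda_0$ on $P$ and weights $\lambda_1,\dots,\lambda_t$ on the new vertices. Its value is at least

$$\varphi(\theta_t)+a\Big(\lambda_0T+\sum_{s=1}^t\lambda_s(t-s)\Big)+\frac{\rho^2}2\sum_{s=1}^t\lambda_s^2.$$

Let $k=\lceil a^{-1/2}\rceil\le T$. If the new vertices with $s>t-k$ have total weight at least $1/2$, the third term is at least $\rho^2/(8k)$. Otherwise the second term is at least $ak/2$. The new gap thus satisfies $\Delta'\ge\rho^2\sqrt a/16$. With $Q=1024m/\rho^4$, this reads

$$QT\Delta'\ge\sqrt{QT\Delta}.$$

Initially $QT\Delta\ge T$. If $T^{2^{-r-1}}\ge4mQ$, the assumption $\Delta\ge4m/T$ persists, and the final gap is at least $T^{2^{-r-1}}/(QT)$. Now add one last vertex, namely the minimizer of $f$ over the final $G$ plus an arbitrarily small multiple of a fresh vector. This shows that $\epsilon$ is at least the final gap. In either case,

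$$T^{2^{-r-1}}\le4Q\max\{m,T/K\}=(\log K)^{O(1)}.$$

Taking logarithms twice proves b). ∎

## 5. Generalizations to other optimization problems

The lower bounds in this section are meant in the sense of Theorem 7.

### 5.1 Strongly convex stochastic optimization

**Corollary 10** *Let $f$ be $\mu$-strongly convex, let $\kappa=L/\mu$, and let $\epsilon\le\mu D^2/4$. For an integer $1\le R\le\sqrt\kappa$, a stochastic $\epsilon$-solution can be found with $\tilde O(R)$ negative calls and, in expectation, $\tilde O(\alpha K)$ LOsep calls and*

$$\tilde O\Big(\frac\kappa R+\frac\kappa{R^2}\cdot\frac{\sigma^2}{\mu\epsilon}\Big)$$

*SFO calls. Conversely, with fewer than $r\le\sqrt\kappa/300$ negative calls, $\Omega\big(\frac\kappa r+\frac\kappa{r^2}\frac{\sigma^2}{\mu\epsilon}\big)$ SFO calls are necessary.*

**Proof** For $s=1,2,\dots$, run Algorithm 1 from the previous output, with accuracy $\epsilon_s=2^{-s-1}\mu D^2$ and $D_0^2=4\epsilon_s/\mu$. Stop once $\epsilon_s\le\epsilon$. The output $y$ of run $s$ satisfies $\mathbb E\|y-x^*\|^2\le2\epsilon_s/\mu=4\epsilon_{s+1}/\mu$, so each choice of $D_0$ is valid. Every run has $K_0=4\kappa$. Summing the bounds of Theorem 4 proves the first claim.

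For the converse, apply Theorem 7 with smoothness $L/2$, diameter $\sqrt{2\epsilon/\mu}$ and accuracy $2\epsilon$, so that its parameter $K$ equals $\kappa/2$. Add the known term $\frac\mu2\|x-x_0\|^2$ to the objective. This term is at most $\epsilon$ on $X$, so an $\epsilon$-solution of the new problem is a $2\epsilon$-solution of the old one. ∎

### 5.2 Non-smooth stochastic optimization

Now let $f$ be convex on $\mathbb R^n$, and let the SFO oracle return unbiased subgradients with $\mathbb E\|F'(z,\xi)\|^2\le G^2$. Put $K=(GD/\epsilon)^2$. Like Thekumparampil et al. (2020), we smooth $f$ by its Moreau envelope. This requires SFO queries up to distance $\epsilon/G$ outside $X$.

**Corollary 11** *For an integer $1\le R\le GD/\epsilon$, a stochastic $\epsilon$-solution can be found with $\tilde O(R)$ negative calls and, in expectation, $\tilde O(\alpha G^2D^2/\epsilon^2)$ LOsep calls and*

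$$\tilde O\Big(\frac{G^4D^4}{R^2\epsilon^4}\Big)$$

*SFO calls. Conversely, with fewer than $r\le GD/(700\epsilon)$ negative calls, $\Omega(G^4D^4/(r^2\epsilon^4))$ SFO calls are necessary.*

**Proof** Let $L=G^2/\epsilon$ and $f_L(x)=\min_u\{f(u)+\frac L2\|u-x\|^2\}$. This function is convex with an $L$-Lipschitz gradient, and $f-\epsilon/2\le f_L\le f$. Its gradient is $L(x-u^*)$, where the minimizer $u^*$ lies in the ball of radius $G/L$ around $x$.

We estimate this gradient by the multilevel method of Asi et al. (2021). Let $u_j$ be the result of $2^j$ projected stochastic subgradient steps for the inner problem on that ball, with step sizes $1/(Lt)$. Then $g^{(j)}=L(x-u_j)$ satisfies
$$\mathbb E\|g^{(j)}-f_L'(x)\|^2=O(G^22^{-j})$$
(Rakhlin et al., 2012, Lemma 1). Draw $j\ge1$ with probability $2^{-j}$ and return

$$g^{(0)}+\mathbf 1_{j\le\bar j}\,2^j\big(g^{(j)}-g^{(j-1)}\big).$$

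The mean of this estimator is $\mathbb E g^{(\bar j)}$. Its bias is $O(G2^{-\bar j/2})$, its mean squared error is $O(G^2\bar j)$, and its expected cost is $O(\bar j)$ SFO calls. Some $\bar j=O(\log K)$ ensures (2.1) for accuracy $\epsilon/2$. Theorem 4 applied to $f_L$ then gives the upper bounds.

For the converse, apply Theorem 7 with $L=G^2/(10\epsilon)$ and $\sigma^2=G^2/2$. The hard instance has $\mathbb E\|F'\|^2\le5L\epsilon+\sigma^2=G^2$. ∎

For non-smooth problems, $\tilde\Theta(1/\epsilon)$ negative calls are thus necessary and sufficient for the $\tilde O(1/\epsilon^2)$ sample complexity. With polylogarithmically many negative calls, the sample complexity is $\tilde\Theta(1/\epsilon^4)$.

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

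G. Braun, S. Pokutta and D. Zink. Lazifying conditional gradient algorithms. *ICML*, 2017.

N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM Journal on Optimization*, 2020.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

S. Ghadimi. Conditional gradient type methods for composite nonlinear and stochastic optimization. *Mathematical Programming*, 2019.

B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

E. Hazan and H. Luo. Variance-reduced and projection-free stochastic optimization. *ICML*, 2016.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

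R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 2015.

G. Lan, S. Pokutta, Y. Zhou and D. Zink. Conditional accelerated lazy stochastic gradient descent. *ICML*, 2017.

G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 2016.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

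S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.

A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.

J. Weibel, P. Gaillard, W. Koolen and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
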